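# The Exact Order of Convergence of Monotone Cubic $C^1$-Spline Interpolants with Minimal Curvature

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the accuracy of the monotone interpolant which Dietze and Schmidt [4] compute by dualization. Let $f\in C^4[0,1]$ be nondecreasing, and let $\Delta\colon 0=x_0<\dots<x_n=1$ be a grid whose steps $h_i=x_i-x_{i-1}$ satisfy
$$h_i\le h,\qquad 1/\rho\le h_{i+1}/h_i\le\rho. \tag{1.1}$$
The value $\rho=\infty$ is admitted. The interpolant of [4] solves

**Program PM.** Minimize $\int_0^1 s''(x)^2\,dx$ over all nondecreasing cubic $C^1$-splines $s$ on $\Delta$ with $s(x_i)=f(x_i)$ $(i=0,\dots,n)$.

As with the natural spline, the free ends are appropriate only if $f''(0)=f''(1)=0$. To remove this familiar end effect we consider

**Program PE.** Minimize $\int_0^1 s''(x)^2\,dx+2f''(0)s'(0)-2f''(1)s'(1)$ over the same splines.

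The two programs coincide if $f''(0)=f''(1)=0$. In the dual program of [4], the end terms merely replace $p_0=p_n=0$ by $p_0=-2f''(0)$, $p_n=-2f''(1)$.

Without the monotonicity constraint, PE yields a classical $C^2$-spline, whose error is $O(h^4)$ on all grids [7]. Does the constrained solution $s$ keep this order? It does if $\rho$ is bounded, but on arbitrary grids the exact worst-case order is $7/2$.

More precisely, let $\|\cdot\|$ be the maximum norm, $M=\|f^{(4)}\|$ and $N=\|f'''\|$. With an absolute constant $C$, Theorem 4 gives
$$\|f-s\|\le C\min\bigl\{\sqrt\rho\,Mh^4,\ Mh^4+\sqrt{MN}\,h^{7/2}\bigr\}. \tag{1.2}$$
Denote by $\mathcal E_k(h,\rho)$ the supremum of $\|(f-s)^{(k)}\|$ over the grids (1.1), and put
$$\Gamma(f)=\sup\bigl\{|f'''(z)f^{(4)}(z)|^{1/2}\colon 0<z<1,\ f'(z)=0\bigr\},\qquad \sup\emptyset=0 .$$
For each single $f$ with $\Gamma(f)>0$, the bound is sharp in both parameters. For small $h$, and uniformly in $\rho$, Theorem 6 states
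$$\mathcal E_0(h,\rho)\asymp h^4\min\{\rho,1/h\}^{1/2}. \tag{1.3}$$
For the derivative even the constant can be determined. By Theorem 7, every nondecreasing $f\in C^4[0,1]$ satisfies
$$\lim_{h\to0}h^{-5/2}\,\mathcal E_1(h,\infty)=\Gamma(f)/18. \tag{1.4}$$
Section 7 shows that a reweighted program is of order four on all grids, and gives an interior estimate for PM.

The admissible slopes were described by Fritsch and Carlson [6]. Eisenstat, Jackson, and Lewis [5] proved that the algorithm of [6] is of third order, and they reached fourth order by exploiting the whole admissible region; see also [2] and [12]. Thus the loss in (1.3) is due to the choice by minimal curvature, not to the spline space. Local corrections of the $C^2$-spline are analyzed in [1], and energy minimization on a fixed grid is taken up in [11]. Minimizing over all sufficiently smooth monotone interpolants is a different problem. For it see [9], the convergence rates of Utreras [10], and, for the maximum norm of the curvature, [8]. I know of no earlier determination of the order of PM or PE, even on uniform grids. Section 3 starts from the classical diagonal dominance argument for cubic splines, and the work lies in treating the active constraints.

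## 2. Formulation in Terms of the Slopes

Write $g=f'$, $g_j=g(x_j)$ and $I_i=[x_{i-1},x_i]$. Let $\tau_i$ be the mean of $g$ on $I_i$, and set
$$m_j=s'(x_j),\qquad e_j=m_j-g_j,\qquad E=\max_j|e_j|,\qquad \eta=Mh^3 .$$
On the interval $I_i$ under consideration put $\xi(t)=x_{i-1}+th_i$. With $(u,v,\tau)=(m_{i-1},m_i,\tau_i)$, the derivative $s'(\xi(t))$ equals
$$q(t)=6\tau t(1-t)+u\varphi(t)+v\psi(t),\qquad \varphi=(1-t)(1-3t),\quad \psi=t(3t-2). \tag{2.1}$$

Let $W(\tau)$ be the convex symmetric set of all $(u,v)$ with $q\ge0$ on $[0,1]$. By [6] it is the union of the square $[0,3\tau]^2$ and the ellipse $u^2+uv+v^2-6\tau(u+v)+9\tau^2\le0$. Hence it is given by $0\le v\le4\tau$, $L(v)\le u\le U(v)$, where
$$U(v)=\tfrac12\bigl(6\tau-v+\sqrt{3v(4\tau-v)}\bigr),$$
$$L(v)=0\quad(v\le3\tau),\qquad L(v)=\tfrac12\bigl(6\tau-v-\sqrt{3v(4\tau-v)}\bigr)\quad(v\ge3\tau).$$
The function $L$ is convex and $U$ is concave, with $U(0)=U(3\tau)=3\tau$, $U(\tau)=4\tau$ and $L(4\tau)=U(4\tau)=\tau$. The *section* $[L(v),U(v)]$ grows for $v\le\tau$ and shrinks for $v\ge\tau$. Using also $LU=(v-3\tau)_+^2$, one obtains
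$$L\le\tau\le U,\qquad L(v)\le(v-3\tau)_+\le v/4,\qquad U(v)\ge3\tau-2(v-3\tau)_+, \tag{2.2}$$
$$\tau L(v)\le(v-3\tau)_+^2, \tag{2.3}$$
$$|L(v)-L(v')|,\ |U(v)-U(v')|\le|v-v'|+\sqrt{3\tau|v-v'|}. \tag{2.4}$$

Suppose that $\tau>0$ and that $u=U(v)$ or $u=L(v)>0$. If $v>0$, then $q$ vanishes at an inner point. If $v=0$, then $q=3\tau(1-t)^2$. So in both cases there are $A>0$ and $t_1\in(0,1]$ with
$$q(t)=A(t-t_1)^2,\qquad u-\tau=A(t_1-\tfrac13),\qquad v-\tau=A(\tfrac23-t_1). \tag{2.5}$$

Let $H$ be the piecewise cubic Hermite interpolant of $f$. On $I_i$ one has $|f-H|\le Mh_i^4/384$ and $|(f-H)''|\le Mh_i^2/12$, see [3]. Thus $R(t)=(f-H)'(\xi(t))$ satisfies
$$|R'(t)|\le Mh_i^3/12,\qquad |R(t)|\le\eta\min\{t,1-t\}/12, \tag{2.6}$$
and we have the identity
$$s'(\xi(t))=g(\xi(t))-R(t)+e_{i-1}\varphi(t)+e_i\psi(t). \tag{2.7}$$
Since $|\varphi|+|\psi|\le1$, it follows that
$$E\le\|f'-s'\|\le E+\eta,\qquad \|f-s\|\le h\|f'-s'\|. \tag{2.8}$$

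Next, let $\sigma$ be the cubic $C^2$-spline interpolant with $\sigma''=f''$ at $0$ and $1$, and put $d_j=m_j-\sigma'(x_j)$. Hall and Meyer [7] proved $\|(f-\sigma)''\|\le\frac38Mh^2$ on every grid. As $(f-\sigma)'$ has a zero in each $I_i$,
$$|d_j-e_j|\le\eta\,h_i/h\qquad(j=i-1,\,i). \tag{2.9}$$
Integration by parts shows that the objective of PE is $\int_0^1(s''-\sigma'')^2dx$ plus a constant. Therefore PE is the case $c_i=1/h_i$ of the following program with weights $c_i>0$.

**Program PW.**
$$\text{Minimize }\sum_{i=1}^nc_i(d_{i-1}^2+d_{i-1}d_i+d_i^2)\quad\text{subject to }(m_{i-1},m_i)\in W(\tau_i)\quad(i=1,\dots,n).$$

The objective is a positive definite quadratic and $m=0$ is feasible, so there is exactly one solution. If $M=0$ it is $s=f$, and hence we assume $M>0$. With $c_0=c_{n+1}=0$, the partial derivatives of the objective at the solution are
$$G_j=c_j(2d_j+d_{j-1})+c_{j+1}(2d_j+d_{j+1}). \tag{2.10}$$
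Terms referring to nonexistent nodes or intervals are always omitted. *Reflection* means passing to $-f(1-x)$ and to the reflected grid and weights.

## 3. Propagation of the Slope Errors

In this section and the next, $s$ solves PW, and $C$ and the constants in $O(\cdot)$ are absolute.

Let $j,k$ be the two end nodes of $I_i$, in either order, and let $L,U$ belong to $\tau_i$. We say that $I_i$ *blocks* $j$ downward if $m_j=L(m_k)$, and upward if $m_j=U(m_k)$. It *holds* $j$ if $e_j\ne0$ and it blocks $j$ in the direction from $m_j$ to $g_j$. The errors are measured by
$$\Phi_j=|e_j|+\tfrac12\min\{g_j,|e_j|\},$$
so that $|e_j|\le\Phi_j\le\frac32|e_j|\le6\|g\|$. Further, put
$$\beta_i=(g_{i-1}+g_i-3\tau_i)_+,\qquad \lambda_j=\frac{c_j}{c_j+c_{j+1}},\qquad \mu_j=1-\lambda_j .$$

**Proposition 1.** *If $I_i$ holds $j$ and $k$ is its other end, then*
$$\Phi_j\le\tfrac34\Phi_k+\tfrac32\beta_i. \tag{3.1}$$
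*If no interval holds $j$, then*
$$\Phi_j\le\tfrac34(\lambda_j\Phi_{j-1}+\mu_j\Phi_{j+1})+\tfrac94\eta\,(\lambda_jh_j+\mu_jh_{j+1})/h. \tag{3.2}$$

To prove (3.1), first let $e_j>0$. Then $0<m_j=L(m_k)\le m_k-3\tau_i\le m_k/4$ by (2.2). If $g_k\ge|e_k|$, this gives
$$\Phi_j\le m_j+g_j\le e_k+\beta_i\le\tfrac23\Phi_k+\beta_i .$$
If $g_k<|e_k|$, it gives $e_j\le m_k/4\le|e_k|/2$, and so $\Phi_j\le\frac34\Phi_k$. Now let $e_j<0$. Then $m_j=U(m_k)\ge3\tau_i-m_k/2$, whence
$$|e_j|\le\beta_i-g_k+m_k/2\le\beta_i+|e_k|/2 .$$
This again implies (3.1).

If $e_j\neq0$ and no interval holds $j$, then $m_j$ alone can be moved toward $g_j$. Optimality yields $e_jG_j\le0$. By (2.9) and (2.10),
$$2|e_j|\le\lambda_j|e_{j-1}|+\mu_j|e_{j+1}|+3\eta(\lambda_jh_j+\mu_jh_{j+1})/h,$$
and (3.2) follows. ∎

Call $I_i$ *critical* if $\beta_i>\eta$, and call its ends *critical nodes*. For such an interval put $D_i=g_{i-1}+g_i-2\tau_i$. The remainder of the trapezoidal rule gives
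$$\tau_i+\eta<D_i=h_i^2g''(\zeta_i)/6\le Nh^2/6\qquad\text{for some }\zeta_i\in I_i. \tag{3.3}$$

**Proposition 2.** (a) *If $\beta_i>Mh_i^3$, in particular if $I_i$ is critical, then $g'(x_{i-1})<0<g'(x_i)$.*

(b) *If the node $j$ is not critical, then*
$$\Phi_j\le9\eta+\max_k(3/4)^{|j-k|}\Phi_k, \tag{3.4}$$
*where $k$ runs over the nearest critical node on each side. An empty maximum is zero.*

(c) *Let $I_i$ be critical. Then $I_{i-1}$ and $I_{i+1}$ are not critical, $g$ is strictly decreasing on $I_{i-1}$ and strictly increasing on $I_{i+1}$, and*
$$\Phi_{i-2}\le\tfrac34\Phi_{i-1}+12\eta,\qquad \Phi_{i+1}\le\tfrac34\Phi_i+12\eta. \tag{3.5}$$

For (a), apply (2.1) to $H$ and use (2.6). This gives
$$h_ig'(x_{i-1})=6\tau_i-4g_{i-1}-2g_i+R'(0)\le-2\beta_i+Mh_i^3/12<0 .$$
The other end is symmetric.

For (b), Proposition 1 shows that each noncritical node $j$ has a neighbor $j'$ with $\Phi_j\le\frac34\Phi_{j'}+\frac94\eta$. Repeat this step until a critical node is reached, or indefinitely, and sum the geometric series.

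For (c), note that (3.3) and $|g'''|\le M$ imply
$$g''(x)>0\qquad\text{for }|x-\zeta_i|<6hD_i/\eta .$$
By (a), the only zero of $g'$ in this neighborhood lies inside $I_i$. This proves the monotonicity assertions. It also shows that no other critical interval $I_k$ is contained in the neighborhood, so $|k-i|+1\ge6D_i/\eta$. Exchanging $i$ and $k$ as well, we obtain
$$|k-i|\ge5\max\{D_i,D_k\}/\eta>5 .$$

Now let $I_k$ be the next critical interval to the right, if there is one. From $0\le m_{k-1}\le4D_k$ and $0\le g_{k-1}\le3D_k$ we get $\Phi_{k-1}\le6D_k$. The nodes $i+1$ and $k-1$ are at least $3D_k/\eta$ steps apart. The contribution of the node $k-1$ to (3.4), for $j=i+1$, is therefore at most
$$6D_k(3/4)^{3D_k/\eta}\le3\eta .$$
This proves the second inequality in (3.5). The first follows by reflection. ∎

## 4. Upper Bounds for the Error

By (3.4), only the critical nodes remain to be estimated.

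**Proposition 3.** *Let $I_i$ be critical and $|e_i|\le|e_{i-1}|$. Then $|e_i|\le C\eta$. Moreover, either $|e_{i-1}|\le C\eta$, or else $i<n$, the interval $I_i$ holds $i-1$, and*
$$e_{i-1}^2\le C\tau_i\eta,\qquad e_{i-1}^2\le C\eta^2c_{i+1}/c_i. \tag{4.1}$$

For the proof write $(u,v,\tau)=(m_{i-1},m_i,\tau_i)$ and $\varepsilon=\eta/24$. By (2.6), $H'+\varepsilon\ge0$ on $I_i$. Thus $(g_{i-1}+\varepsilon,g_i+\varepsilon)$ lies in $W(\tau+\varepsilon)\subset[0,4(\tau+\varepsilon)]^2$. Scaling gives
$$(\hat u,\hat v)=\frac{\tau}{\tau+\varepsilon}(g_{i-1}+\varepsilon,\,g_i+\varepsilon)\in W(\tau),\qquad|\hat u-g_{i-1}|,\ |\hat v-g_i|\le\eta .$$
If $I_{i-1}$ does not block $i-1$ in the direction of $\hat u$, and $I_{i+1}$ does not block $i$ in the direction of $\hat v$, then a short step toward $(\hat u,\hat v)$ is feasible. In that case
$$(u-\hat u)G_{i-1}+(v-\hat v)G_i\le0. \tag{4.2}$$

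Two consequences of (3.5) are needed. First, if $I_{i+1}$ holds $i$, then (3.1) and (3.5) give $\Phi_i\le24\eta$. Second, $|e_{i+1}|\le\frac98|e_i|+12\eta$, so $2d_i+d_{i+1}$ has the sign of $e_i$ whenever $|e_i|/\eta$ is large. The corresponding statements hold for $I_{i-1}$ and the node $i-1$.

*Step 1.* Suppose $|e_i|\ge K\eta$ with a large absolute constant $K$. Then neither end of $I_i$ is held by its outer interval, and the directions to $\hat u,\hat v$ are those to $g_{i-1},g_i$. So (4.2) applies. Insert (2.10). The terms containing $c_{i-1}$ and $c_{i+1}$ are nonnegative, and the factor of $c_i$ is
$$2(e_{i-1}^2+e_{i-1}e_i+e_i^2)+O(\eta|e_{i-1}|)>0 .$$
This is a contradiction. Hence $e_i$, $e_{i+1}$ and $v-\hat v$ are $O(\eta)$.

*Step 2.* From now on suppose $|e_{i-1}|\ge K'\eta$, where the absolute constant $K'$ is sufficiently large. Then $I_{i-1}$ does not hold $i-1$, and
$$\operatorname{sgn}(e_{i-1})\,G_{i-1}\ge c_i|e_{i-1}|. \tag{4.3}$$
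By optimality, $I_i$ must hold $i-1$. Consequently $\hat u$ lies outside the section at $v$, at a distance of at least $|e_{i-1}|-\eta$. But it belongs to the section at $\hat v$. So (2.4) yields $|e_{i-1}|=O(\eta+\sqrt{\tau\eta})$. For large $K'$ this gives the first inequality in (4.1).

*Step 3.* We show that $I_{i+1}$ does not block $i$ in the direction of $\hat v$. The section at $\hat v$ is not contained in the section at $v$. Hence either $\hat v<v$ and $v>\tau$, or $\hat v>v$ and $v<\tau$.

In the first case, blocking would imply
$$\tau<v\le(m_{i+1}-3\tau_{i+1})_+\le|e_{i+1}|+\beta_{i+1}=O(\eta).$$
Step 2 would then give $e_{i-1}=O(\eta)$, which is impossible for large $K'$.

In the second case, blocking would imply $v\ge\tau_{i+1}>g_i$, because $g$ increases strictly on $I_{i+1}$. Thus $e_i>0$ and $0<v<\tau$. Since $L(v)=0$ and $I_i$ holds $i-1$, we have $u=U(v)$ and $e_{i-1}<0$. In (2.5), therefore, $\frac23<t_1<1$, so that $\psi(t_1)>0$ and $\varphi(t_1)\le-(1-t_1)$. Evaluating (2.7) at $t_1$ gives
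$$|e_{i-1}|(1-t_1)\le R(t_1)\le\eta(1-t_1)/12,$$
which is again impossible.

*Step 4.* Now (4.2) is available. Together with (4.3) and Step 1, it yields
$$\tfrac12c_ie_{i-1}^2\le|v-\hat v|\,|G_i|=O\bigl(c_i\eta|e_{i-1}|+c_{i+1}\eta^2\bigr).$$
For large $K'$ the first term on the right can be absorbed. This proves the second inequality in (4.1), and it excludes $i=n$ since $c_{n+1}=0$. ∎

The case $|e_{i-1}|\le|e_i|$ follows by reflection. Combining Proposition 3 with (2.8), (3.3) and (3.4), we arrive at the first main result.

**Theorem 4.** *Let $f\in C^4[0,1]$ be nondecreasing, let all $h_i\le h$, and let the weights satisfy $1/\kappa\le c_{i+1}/c_i\le\kappa$, where $1\le\kappa<\infty$. Then the solution $s$ of PW satisfies*
$$\|(f-s)^{(k)}\|\le Ch^{-k}\min\bigl\{\sqrt\kappa\,Mh^4,\ Mh^4+\sqrt{MN}\,h^{7/2}\bigr\}\qquad(k=0,1) \tag{4.4}$$
*with an absolute constant $C$. For PE one may take $\kappa$ to be the largest ratio of two neighboring steps. In particular, (1.2) holds.*

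## 5. Sharpness for Every Mesh Ratio

In this section and the next, $s$ solves PE, so that $c_i=1/h_i$. The positive constants $c$, $C$ and those in $O(\cdot)$ may now depend on $f$.

If $I_i$ contains a fixed point $z$ and $h\to0$, then (2.6), applied to $f-f^{(4)}(z)x^4/24$, gives uniformly in $t$
$$R(t)=\tfrac16g'''(z)h_i^3\,t(t-\tfrac12)(t-1)+o(h^3),\qquad R(\tfrac13)=\tfrac1{162}g'''(z)h_i^3+o(h^3). \tag{5.1}$$

Let $\Gamma(f)>0$. After a reflection, if necessary, there is a point $z\in(0,1)$ with
$$g(z)=g'(z)=0,\qquad g''(z)>0,\qquad g'''(z)>0. \tag{5.2}$$
For small $h$ and $100\le r\le1/h$, construct a grid as follows. The interval $I_i$ has length $h$ and is placed so that
$$z=\xi(t_0),\qquad t_0=\tfrac13+r^{-1/2}.$$
The interval $I_{i+1}$ has length $h/r$. Each of the two remaining parts of $[0,1]$ is divided into equal steps of length between $h/2$ and $h$. This grid satisfies (1.1) with $\rho=r$.

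**Proposition 5.** *Under (5.2) there are $\gamma>0$ and $r_0\ge100$ such that, on this grid, $E\ge\gamma\sqrt r\,h^3$ for all small $h$ and all $r_0\le r\le1/h$.*

Suppose, on the contrary, that $E<\gamma\sqrt r\,h^3$, where $\gamma\le1$. The constants below are independent of $\gamma$, $r$ and $h$. We take $\gamma$ small and $r_0$ large.

On $I_{i-1}$, $I_{i+1}$ and $I_{i+2}$ we have $g\ge ch^2$, whereas $E\le h^{5/2}$. So $s'>0$ on these intervals, and they block no node.

From $s'(z)\ge0$, (2.7) and (5.1) we get
$$e_{i-1}\varphi(t_0)+e_i\psi(t_0)\ge R(t_0)\ge ch^3 .$$
Here $|e_{i-1}\varphi(t_0)|\le2\gamma h^3$ and $-\frac13\le\psi(t_0)<0$. Thus $e_i\le-ch^3$, and by (2.9) also $d_i\le-ch^3$.

Since the node $i+1$ is not blocked, $G_{i+1}=0$. This gives $2d_{i+1}+d_i=O(h^3/\sqrt r)$, and hence
$$2d_i+d_{i+1}=\tfrac32d_i+O(h^3/\sqrt r)\le-ch^3 .$$
It follows from (2.10) that
$$hG_i\le-crh^3,\qquad hG_{i-1}=O\bigl((\gamma\sqrt r+1)h^3\bigr). \tag{5.3}$$

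Any zero $\xi(t_1)$ of $s'$ in $I_i$ is an inner point and therefore a double zero. Differentiating (2.7) gives $hg'(\xi(t_1))=O(E+h^3)$. By (5.2) and $h\le1/r$,
$$|t_1-t_0|=O(\gamma r^{-1/2}+r^{-1}).$$
So $\frac13+\frac12r^{-1/2}\le t_1\le\frac12$, and
$$\psi(t_1)-\sqrt r\,\varphi(t_1)\ge-\tfrac13+\tfrac34>0 .$$
Consequently a short step of $(m_{i-1},m_i)$ in the direction $(-\sqrt r,1)$ is feasible. Optimality requires $G_i-\sqrt r\,G_{i-1}\ge0$. This contradicts (5.3) for small $\gamma$ and large $r_0$. ∎

Every node of this grid belongs to an interval of length at least $h/2$. Markov's inequality for the cubic $s-H$ on that interval gives $hE\le C(\|f-s\|+h^4)$. After enlarging $r_0$, we obtain
$$\|f-s\|\ge c\sqrt r\,h^4 .$$

If $\rho\ge r_0$, use this with $r=\min\{\rho,1/h\}$. If $\rho<r_0$, take instead a uniform grid with step between $h/2$ and $h$. On its interval containing $z$, a fourth divided difference shows that $f$ has distance at least $ch^4$ from every cubic. In view of (2.8) and Theorem 4, the following has been proved.

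**Theorem 6.** *Let $f\in C^4[0,1]$ be nondecreasing with $\Gamma(f)>0$. Then there are $c,C,h_0>0$, depending only on $f$, such that the solutions of PE satisfy*
$$c\,h^{4-k}\min\{\rho,1/h\}^{1/2}\le\mathcal E_k(h,\rho)\le C\,h^{4-k}\min\{\rho,1/h\}^{1/2}$$
*for $k=0,1$, all $h\le h_0$, and all $1\le\rho\le\infty$.*

## 6. The Asymptotic Constant

We now prove (1.4). By (2.8), $\|f'-s'\|$ may be replaced by $E$.

### The lower estimate

This part also shows where the exponent $7/2$ comes from. A very short interval fixes one slope of its neighbor, and at the extreme point $(\tau,4\tau)$ of $W(\tau)$ this determines the other slope.

Let $z$ satisfy (5.2), and put $a=g''(z)/2$ and $b=g'''(z)/162$. Take $h_i=h$ and $z=\xi(t_0)$. Formula (2.1) for $H$, and its derivative, give at $t=\frac13$
$$\tfrac13(4\tau_i-g_i)=g(\xi(\tfrac13))-R(\tfrac13),\qquad 2(\tau_i-g_{i-1})=hg'(\xi(\tfrac13))-R'(\tfrac13).$$
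For small $h$, the first expression is negative if $t_0=\frac13$ and positive if $t_0=\frac12$. Choose $t_0$ in between so that $g_i=4\tau_i$. By (5.1), $t_0-\frac13\sim\sqrt{bh/a}$. The second identity then yields
$$g_{i-1}-\tau_i\sim\sqrt{ab}\,h^{5/2}=\tfrac1{18}\sqrt{g''(z)g'''(z)}\,h^{5/2}. \tag{6.1}$$

Fix $h$, complete $I_i$ to a grid with steps at most $h$, and insert an additional node $x_{i+1}=x_i+\delta$. Consider the slopes $\tau_i,g_i,g_i$ at the nodes $i-1,i,i+1$, and zero at all other nodes. They are feasible, since
$$(\tau_i,4\tau_i)\in W(\tau_i),\qquad \tau_i<g_{i-1}\le\tau_{i-1},\qquad g_i\le\tau_{i+1}\le\tau_{i+2}.$$
Because $\tau_{i+1}=g_i+O(\delta)$, their objective value in PE stays bounded as $\delta\to0$. The end terms are bounded for all feasible slopes. So the optimal spline satisfies
$$\frac3\delta(m_i-\tau_{i+1})^2\le\int_{I_{i+1}}s''(x)^2dx=O(1)\qquad(\delta\to0,\ h\text{ fixed}).$$
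Hence $m_i\to4\tau_i$, which forces $m_{i-1}\to\tau_i$. By (6.1), and by reflection for the zeros with $g'''(z)<0$,
$$\liminf_{h\to0}h^{-5/2}\mathcal E_1(h,\infty)\ge\Gamma(f)/18 .$$

### The upper estimate

By Theorem 4, $E/h^{5/2}$ is bounded. Take a sequence of grids with $h\to0$ and $E/h^{5/2}\to\Lambda>0$. We must show $\Lambda\le\Gamma(f)/18$, and we may pass to subsequences freely.

*Step 1: Location of the largest error.* Let $|e_j|=E$. If $j$ is at least two steps from every critical node, (3.4) gives $E\le9\eta+\frac{27}{32}E$. If $j$ is not critical but is adjacent to a critical node $k$, then $g_j\ge g_k$ by Proposition 2(c). Hence $\Phi_j\ge\Phi_k$, and (3.5) gives $E\le48\eta$. Both cases contradict $\Lambda>0$.

After a reflection we may therefore assume $E=|e_{i-1}|$ with $I_i$ critical. By Proposition 3 and (3.3), $I_i$ holds $i-1$, and
$$e_i=O(\eta),\qquad\tau_i\ge ch^2,\qquad h_i\ge ch,\qquad g''(\zeta_i)\ge c,\qquad h_{i+1}/h_i=O(h). \tag{6.2}$$
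Here the constants may also depend on the sequence.

Let $\zeta_i\to z$. Then $g''(z)>0$. Also $g(z)=0$, because $\tau_i\to0$, and $g'(z)=0$ by Proposition 2(a). As $z$ is an isolated zero of $g'$, it lies inside $I_i$ for small $h$. In particular, $0<z<1$.

Write $s'(\xi(t))=A(t-t_1)^2$ on $I_i$ according to (2.5). Then
$$A=3(m_{i-1}+m_i-2\tau_i)=3D_i+O(E)=\tfrac12g''(z)h_i^2+o(h^2). \tag{6.3}$$
If $e_{i-1}<0$, then $m_{i-1}=U(m_i)\ge\tau_i$, and so $t_1\ge\frac13$. If $e_{i-1}>0$, then likewise $t_1\le\frac13$. Together with (2.7) at $t_1$, this gives
$$0\le e_{i-1}\varphi(t_1)\le R(t_1)-e_i\psi(t_1)=O(\eta). \tag{6.4}$$
Thus $\varphi(t_1)\to0$, and we may assume $t_1\to t^*\in\{\frac13,1\}$.

*Step 2: The other end of $I_i$.* We claim that
$$\liminf e_i\psi(t_1)/\eta\ge0. \tag{6.5}$$
Otherwise $e_i\psi(t_1)\le-\varepsilon\eta$ along a subsequence, for some $\varepsilon>0$. If $t^*=\frac13$, then $e_i>0$, and $m_i>\tau_i$ by (2.5). If $t^*=1$, then $e_i<0$ and $m_i<\tau_i$. Since $L\le\tau_i\le U$, in neither case does $I_i$ hold $i$.

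A fixed neighborhood of $z$ meets no critical interval other than $I_i$. By (3.4) and a diagonal selection, we may assume
$$\Phi_{i+l}/\eta\to P_l\quad(l\ge0),\qquad h_{i+l}/h\to\theta_l\quad(l\ge1),$$
where the $P_l$ are bounded, $P_0\ge\varepsilon$ and $\theta_1=0$. Let $k\ge1$ be the first index with $\theta_{k+1}>0$, and let $k=\infty$ if there is none. Put $P=\sup_{0\le l\le k}P_l$.

Fix a finite $l\le k$ and set $j=i+l$. One of the following cases occurs infinitely often.

(i) *No interval holds $j$.* The last term of (3.2) is at most $\frac92\eta\min\{h_j,h_{j+1}\}/h=o(\eta)$. For $l=0$, (6.2) gives $\lambda_i\Phi_{i-1}=O(h\cdot h^{5/2})=o(\eta)$. For $l=k$ we have $\mu_j\le h_j/h_{j+1}\to0$, so $\mu_j\Phi_{j+1}=o(\eta)$. Hence $P_l\le\frac34P$.

(ii) *The node $j$ is held by an interval $I_{i+p}$ with $1\le p\le k$.* There $g$ is increasing, so $\beta_{i+p}\le Mh_{i+p}^3=o(\eta)$ by Proposition 2(a). Now (3.1) gives $P_l\le\frac34P$.

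(iii) *We have $l=k$, and $I_{j+1}$ holds $j$.* Here $\tau_{j+1}>g_j$ and $\tau_{j+1}\ge ch^2$. The first inequality excludes holding upward. So (2.3) gives
$$0<e_j\le m_j\le(|e_{j+1}|+\beta_{j+1})^2/\tau_{j+1}=o(\eta),$$
that is, $P_l=0$.

Altogether $P\le\frac34P$, which contradicts $P_0\ge\varepsilon$. This proves (6.5).

*Step 3: Conclusion.* Put
$$w=e_{i-1}\varphi'(t_1)/(2A)=O(h^{1/2}).$$
For small $h$ we have $t_1+w\in[0,1]$. This is clear if $t^*=\frac13$. If $t^*=1$, then $e_{i-1}<0$ and hence $w<0$.

Evaluate (2.7) at $t_1+w$ and expand $\varphi$ about $t_1$. By (2.6), (6.2), (6.4) and (6.5),
$$0\le g(\xi(t_1+w))\le Aw^2-e_{i-1}\varphi'(t_1)w+R(t^*)+o(h^3)=-\frac{E^2\varphi'(t_1)^2}{4A}+R(t^*)+o(h^3).$$
In both cases $|\varphi'(t^*)|=2$. Using $R(1)=0$, (5.1) and (6.3), we conclude that
$$E^2\le\frac{g''(z)}2\cdot\frac{|g'''(z)|}{162}\,h^5+o(h^5).$$
Thus $\Lambda\le\Gamma(f)/18$. The two estimates together give

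**Theorem 7.** *For every nondecreasing $f\in C^4[0,1]$, the solutions of PE satisfy*
$$\lim_{h\to0}h^{-5/2}\,\mathcal E_1(h,\infty)=\Gamma(f)/18 .$$
*Consequently, by (2.8) and Theorem 6, $\mathcal E_0(h,\infty)=o(h^{7/2})$ if and only if $\Gamma(f)=0$.*

As an example take the polynomial $f$ with $f'(x)=(3x^2-2x^3-\frac7{27})^2$. Here $f''(0)=f''(1)=0$, so PE is exactly the program PM of [4]. The only zero of $f'$ in $[0,1]$ is $z=\frac13$, where $f'''=\frac{32}9$ and $f^{(4)}=16$. The worst error of PM is thus of exact order $h^{7/2}$, and the limit in Theorem 7 equals $8\sqrt2/27$.

## 7. Programs with Equal Weights or with Free Ends

Theorem 4 involves the ratios of the weights rather than those of the steps. This suggests the choice $c_i=1$, which amounts to

**Program PU.** Minimize $\sum_{i=1}^nh_i\int_{I_i}(s''-\sigma'')^2dx$ over all nondecreasing cubic $C^1$-spline interpolants.

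Its solution is $\sigma$ whenever $\sigma$ is monotone. By Theorem 4 with $\kappa=1$, it satisfies
$$\|f-s\|\le CMh^4,\qquad\|f'-s'\|\le CMh^3$$
for every nondecreasing $f\in C^4[0,1]$ and every grid, with an absolute constant $C$. Each summand of PU is a positive multiple of the corresponding summand of PM plus an affine function of the slopes. Its conjugate is therefore obtained from the explicit formula [4, (5.3)] by an affine substitution, a scaling and an additive constant. So PU also has an explicit unconstrained dual of tridiagonal structure.

Finally, consider PM itself when $f''$ does not vanish at the ends. *If $f\in C^4[0,1]$ is nondecreasing, $M>0$ and $0<\delta<\frac12$, then (1.2) holds for PM with the norm taken over $[\delta,1-\delta]$, provided $h\le h_0(f,\delta)$.*

Indeed, the objectives of PM and PE differ only by terms in $m_0$ and $m_n$. All variations in Sections 3 and 4 which leave these two slopes fixed remain valid. In the proof of (3.4), stop also at the nodes $0$ and $n$. For small $h$, a stopping node at distance at least $\delta/4$ contributes at most
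$$6\|g\|(3/4)^{\delta/(4h)}\le\eta .$$
Hence (3.5) and Proposition 3 hold for the critical intervals meeting $[\delta/2,1-\delta/2]$. For a node of an interval meeting $[\delta,1-\delta]$, all other stopping nodes are at distance at least $\delta/4$. The assertion now follows from (3.4) and (2.7).
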